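\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\a{{\mathbf{a}}}\def\b{{\mathbf{b}}}\def\c{{\mathbf{c}}}
\def\e{{\mathbf{e}}}\def\g{{\mathbf{g}}}\def\p{{\mathbf{p}}}
\def\q{{\mathbf{q}}}\def\u{{\mathbf{u}}}\def\v{{\mathbf{v}}}
\def\w{{\mathbf{w}}}\def\x{{\mathbf{x}}}\def\y{{\mathbf{y}}}
\def\z{{\mathbf{z}}}\def\A{{\mathbf{A}}}\def\G{{\mathbf{G}}}
\def\M{{\mathbf{M}}}\def\matH{{\mathbf{H}}}\def\I{{\mathbf{I}}}
\def\one{{\mathbf{1}}}\def\hy{\widehat{\mathbf{y}}}\def\hp{\widehat{\mathbf{p}}}
\newcommand{\mK}{\mathcal{K}}\newcommand{\mL}{\mathcal{L}}
\newcommand{\mB}{\mathcal{B}}\newcommand{\mC}{\mathcal{C}}
\newcommand{\mX}{\mathcal{X}}\newcommand{\mG}{\mathcal{G}}
\newcommand{\reals}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
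\newcommand{\ball}{\mathbb{B}}
\newcommand{\Local}{\mathrm{Local}}\newcommand{\Net}{\mathrm{Net}}
\newcommand{\LOO}{\mathrm{LOO}}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\gw}{gw}

\title{Accelerated Linear-Oracle Complexity for Strongly Convex Problems with Sparse Nonnegative Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many calls to a linear optimization oracle are needed to minimize a function, $\alpha$-strongly convex and $\beta$-smooth on all of $\reals^n$, over a compact convex subset of the nonnegative orthant, when the minimizer has at most $s$ nonzero entries. The known linear rates that avoid both the ambient dimension and complementarity assumptions are linear in $\kappa=\beta/\alpha$. We show that, given $\alpha,\beta,s$ and a bound $D$ on the diameter,
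\[
O\left(s\sqrt{\kappa\log(2n\kappa)}\;\log\frac{2\kappa s\beta D^2}{\epsilon}\right)
\]
calls suffice to find a feasible $\epsilon$-approximate solution. No other geometric constant of the set appears. For deterministic methods the bound is optimal up to logarithmic factors, even on polytopes in standard form, once $\kappa$ and $s/\log\kappa$ exceed a universal constant.

Our method evaluates a number of gradients exponential in $s$, at points that need not be feasible. We prove that this cannot be avoided: for even $n,s$ with $n\geq\kappa s$, a deterministic method needs either $\Omega(\kappa s)$ linear optimization calls or about $(n/8s)^{s/4}$ gradients. For quadratic objectives, in contrast, a randomized method needs only $\widetilde O(s^{5/2}\sqrt{\kappa})$ calls to the two oracles together. All of these results count oracle calls. The internal computation of the accelerated methods is exponential in $s$.
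\end{abstract}

\section{Introduction}
We study the oracle complexity of the problem
\begin{align}\label{eq:prob}
\min_{\x\in\mK}f(\x),
\end{align}
where $f:\reals^n\to\reals$ is $\alpha$-strongly convex and $\beta$-smooth on $\reals^n$, and $\mK\subset\reals^n_+$ is a nonempty compact convex set of diameter at most $D$. The main example is a polytope in standard form,
\begin{align}\label{eq:poly}
\mK=\{\x\in\reals^n~|~\A\x=\b,~\x\geq0\}.
\end{align}
We write $\kappa=\beta/\alpha$, and we denote by $\x^*$ the minimizer, by $f^*$ its value and by $\p^*=\nabla f(\x^*)$ its gradient. We assume that $\x^*$ has at most $s$ nonzero entries, where $1\leq s\leq n$.

A method is given $n,\alpha,\beta,D,s$ and an accuracy $\epsilon\in(0,\beta D^2]$. It must return $\x\in\mK$ with $f(\x)-f^*\leq\epsilon$. It learns about $\mK$ only from a \textit{linear optimization oracle} (LOO), which for $\c\in\reals^n$ returns some minimizer $\LOO(\c)$ of $\langle\c,\cdot\rangle$ over $\mK$. It learns about $f$ from \textit{first-order calls}, which return $f(\y)$ and $\nabla f(\y)$ at any $\y\in\reals^n$. Other computation is not charged.

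All norms are Euclidean, $\ball(\p,\rho)$ is the closed ball with center $\p$ and radius $\rho$, and $\log$ is the natural logarithm. For $S\subseteq[n]$, we write $\one_S$ for its indicator vector, $\x_S$ for the restriction of $\x$ to $S$, and $\Pi_S\mL=\{\p_S~|~\p\in\mL\}$. The notation $\widetilde O$ hides factors polylogarithmic in $n$, $\kappa$ and $\beta D^2/\epsilon$.

The classical conditional gradient (Frank-Wolfe) method needs $O(\beta D^2/\epsilon)$ LOO calls, and without further structure this is optimal in high dimension \cite{jaggi,lan}. On polytopes, Garber and Hazan \cite{GH} and Lacoste-Julien and Jaggi \cite{LJ} obtained linear rates which depend on the dimension. Garber and Meshi \cite{GM} and Bashiri and Zhang \cite{BZ} replaced the dimension by the sparsity of the solution for 2-level polytopes. Our starting point is the recent work of Garber \cite{G26}, which does so for every polytope \eqref{eq:poly}. Assuming only quadratic growth, his parameter-free method makes
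\begin{align}\label{eq:garber}
O\left((d^*+1)\,\kappa\,(D/\xi)^2\log(1/\epsilon)\right)
\end{align}
LOO calls. Here $d^*$ is the dimension of the optimal face and $\xi$ is the least positive coordinate of a vertex. His key device is to add to the linear objective a penalty on the mass that a vertex places outside the current support.

These rates are linear in $\kappa$, whereas accelerated methods with projections need only $O(\sqrt\kappa\log(1/\epsilon))$ iterations. Conditional gradient sliding \cite{LZ} accelerates the number of gradients, but not the number of LOO calls. Simulating each projection by the methods of \cite{GH,LJ} brings back the dimension, because the projected points need not be sparse. Locally accelerated methods \cite{DCP} first go through an unaccelerated phase, and the dimension-independent accelerated bounds of \cite{G25} need a complementarity condition. Cutting-plane methods have only logarithmic dependence on $\kappa$, but are polynomial in $n$; see \cite{HWP}. For a different oracle, which computes sparse projections, a lower bound linear in $\kappa$ is proved in \cite{Gweak}.

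This leaves two questions.
\begin{enumerate}
\item Does sparsity of the solution, by itself, allow the number of \emph{LOO calls} to scale with $\sqrt\kappa$, with no polynomial dependence on $n$ or on the geometry of $\mK$?
\item If so, what is the best possible bound, and how many gradients does it cost?
\end{enumerate}
We answer both, up to logarithmic factors.
\begin{enumerate}
\item \textbf{Acceleration is possible.} A deterministic method solves Problem \eqref{eq:prob} with $\widetilde O(s\sqrt\kappa)$ LOO calls, at a linear rate (Theorem \ref{thm:general}). This is our main result. We know of no earlier bound that scales with $\sqrt\kappa$, is polylogarithmic in $n$ and $1/\epsilon$, and needs no complementarity condition.
\item \textbf{For quadratics, both oracles can be accelerated at once.} A randomized method makes $\widetilde O(s^{3/2}\sqrt\kappa)$ first-order calls and $\widetilde O(s^{5/2}\sqrt\kappa)$ LOO calls (Theorem \ref{thm:quad}).
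\item \textbf{The order $s\sqrt\kappa$ is optimal.} If $\kappa$ and $s/\log\kappa$ exceed a universal constant, deterministic methods need $\Omega(s\sqrt\kappa)$ LOO calls, even for a known quadratic (Theorem \ref{thm:lb1}).
\item \textbf{For general $f$ the price is exponential.} The method of Theorem \ref{thm:general} evaluates $(2n\kappa)^{O(s)}$ gradients, up to a factor polylogarithmic in $\beta D^2/\epsilon$. For even $n,s$ with $n\geq\kappa s$, a deterministic method that evaluates fewer than $(n/8s)^{s/4}-1$ gradients needs $\Omega(s\kappa)$ LOO calls (Theorem \ref{thm:lb2}).
\end{enumerate}

To compare with \eqref{eq:garber}, note that for a polytope \eqref{eq:poly} we may take $s\leq d^*+\rank(\A)$. For an $m\times m$ transportation polytope this gives $s\leq d^*+2m-1$ for all marginals, while $\xi$ can be arbitrarily small. Also, a vertex $\v$ has at most $\Vert\v\Vert^2/\xi^2$ nonzero entries. Hence, if the vertices have norm $O(D)$, Carath\'eodory's theorem allows $s=O((d^*+1)(D/\xi)^2)$. In that case Theorem \ref{thm:general} replaces $\kappa$ by $\sqrt\kappa$ in \eqref{eq:garber}, up to logarithms. Without such a condition, $s$ can be larger than $(d^*+1)(D/\xi)^2$.

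Our accelerated methods search over sparse vectors, so they settle oracle complexity and are not practical substitutes for the method of \cite{G26}. They also need the problem parameters, and they need strong convexity. Remark \ref{rem:qg} shows that quadratic growth would not be enough. Table \ref{tab} collects the bounds.

\begin{table}[t]\renewcommand{\arraystretch}{1.4}
\centering\footnotesize
\begin{tabular}{|l|l|c|c|}\hline
reference & setting & \#first-order calls & \#LOO calls\\\hline
\cite{GH,LJ} & polytope \eqref{eq:poly} & $n\kappa(D/\xi)^2$ & $n\kappa(D/\xi)^2$\\\hline
Garber \cite{G26} & polytope \eqref{eq:poly} & $(d^*+1)\kappa(D/\xi)^2$ & $(d^*+1)\kappa(D/\xi)^2$\\\hline
Lan and Zhou \cite{LZ} & convex set & $\sqrt\kappa$ & $\sqrt\kappa+\beta D^2/\epsilon$\\\hline
Halbey et al.\ \cite{HWP} & convex set & $n$ & $n^2$\\\hline
Theorem \ref{thm:quad} & quadratic $f$, randomized & $s^{3/2}\sqrt\kappa$ & $s^{5/2}\sqrt\kappa$\\\hline
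Theorem \ref{thm:general} & general $f$ & $(2n\kappa)^{O(s)}$ & $s\sqrt\kappa$\\\hline
Theorem \ref{thm:lb1} & lower bound, $s\gtrsim\log\kappa$ & unlimited & $\Omega(s\sqrt\kappa)$\\\hline
Theorem \ref{thm:lb2} & lower bound, $n\geq\kappa s$ & $<(n/8s)^{s/4}-1$ & $\Omega(s\kappa)$\\\hline
\end{tabular}
\caption{Oracle complexities for Problem \eqref{eq:prob}. The upper bounds omit constants and logarithmic factors. The lower bounds are for deterministic methods and hold on polytopes \eqref{eq:poly}.}\label{tab}
\end{table}

Section \ref{sec:prelim} develops two tools and explains where the square root comes from. Section \ref{sec:quad} treats quadratic objectives, for which the argument is simplest. Section \ref{sec:general} proves the main result, and Section \ref{sec:lower} proves the lower bounds.

\section{Technical Preliminaries}\label{sec:prelim}
Both algorithms halve a bound on the distance to $\x^*$ in each of $J$ phases, where
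\begin{align}\label{eq:scales}
J=\left\lceil\log_2\frac{6\sqrt{\kappa s}\,\beta D^2}{\epsilon}\right\rceil,\qquad
r_j=2^{1-j}\sqrt\kappa D,\qquad \rho_j=\sqrt{\alpha\beta}\,r_j .
\end{align}
They start from $\x_0=\LOO(\mathbf 0)$. By strong convexity and the optimality condition $\langle\p^*,\v-\x^*\rangle\geq0$,
\begin{align}\label{eq:opt}
f(\y)+\langle\p^*,\v-\y\rangle\geq f^*+\frac\alpha2\Vert\y-\x^*\Vert^2\qquad\forall\,\y\in\reals^n,~\v\in\mK .
\end{align}

For $\eta\in(0,1]$, let $\Net(\hy,r,\eta)$ be a maximal $\eta r$-separated subset of the $s$-sparse vectors in $\ball(\hy,r)$. Each of these vectors is within distance $\eta r$ of the net. The usual volume argument, applied to each support, gives
\begin{align}\label{eq:net}
|\Net(\hy,r,\eta)|\leq(3n/\eta)^s .
\end{align}

Let $\gamma_\sigma$ be the Gaussian measure $\mathcal N(\mathbf0,\sigma^2\I)$. The \textit{Gaussian width} of a compact set $\mB$ is $\gw(\mB)=\E\max_{\b\in\mB}\langle\g,\b\rangle$, where $\g\sim\gamma_1$. It is monotone under inclusion, additive under Minkowski sums, and does not increase under coordinate projections. The convex hull of $M$ points in a ball of radius $\rho$ has Gaussian width at most $\rho\sqrt{2\log M}$. We use three classical inequalities.
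\begin{itemize}
\item \textit{Gr\"unbaum's inequality} (see \cite{LV} for this form). For a log-concave probability density on $\reals^m$, every halfspace that contains the mean has probability at least $1/e$.
\item \textit{\v Sid\'ak's inequality} \cite{sidak}. If $A_1,\dots,A_t$ are sets of the form $\{\z~|~|\langle\z,\w\rangle|\leq a\}$, then $\gamma_\sigma(\bigcap_\tau A_\tau)\geq\prod_\tau\gamma_\sigma(A_\tau)$.
\item \textit{McMullen's inequality} for the Wills functional \cite{mcmullen,vitale}. For a nonempty compact convex $\mB\subset\reals^m$ and $\sigma>0$,
\begin{align}\label{eq:wills}
(2\pi\sigma^2)^{-m/2}\int_{\reals^m}\exp\left(-\frac{\dist(\z,\mB)^2}{2\sigma^2}\right)d\z\leq\exp\left(\frac{\gw(\mB)}{\sigma}\right).
\end{align}
\end{itemize}

Our first tool plays the role of the local linear optimization oracle of \cite{GH}, but competes only with $\x^*$. It penalizes the mass outside a small set of coordinates, as in \cite{G26}. Inside that set it runs the center-of-gravity method on the dual, in the manner of the decomposition procedure of \cite{HHLL}.

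\begin{lemma}[local oracle]\label{lem:local}
Suppose $r>0$ and $\Vert\hy-\x^*\Vert\leq r$. For every $\c\in\reals^n$ and $\lambda>0$, using $O(s\log(2+D/r))$ LOO calls one can compute a point $\v=\Local(\hy,r,\c,\lambda)\in\mK$ with
\begin{align}\label{eq:local}
\langle\c,\v-\x^*\rangle+\lambda\Vert\v-\x^*\Vert\leq6\lambda\sqrt s\,r .
\end{align}
In particular, if $\Vert\hy-\x^*\Vert\leq r_{J+1}$, then $\v=\Local(\hy,r_{J+1},\nabla f(\x_0),\beta D)$ satisfies $f(\v)-f^*\leq\epsilon$ and costs $O(sJ)$ calls.
\end{lemma}
\begin{proof}
Let $S$ index $s$ largest entries of $\hy$, and let $N=[n]\setminus S$. For $\x\in\mK$ put
\[
e(\x)=\langle\one_N,\x\rangle+\Vert\x_S-\hy_S\Vert .
\]
As $\x\geq0$, this bounds the distance from $\x$ to the vector that agrees with $\hy$ on $S$ and vanishes on $N$. Hence $\Vert\x-\x^*\Vert\leq e(\x)+e(\x^*)$. Let $I=\supp(\x^*)\setminus S$, and choose $I'\subseteq S\setminus\supp(\x^*)$ of the same size. By the choice of $S$,
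\[
\langle\one_N,\x^*\rangle\leq\langle\one_I-\one_{I'},\x^*-\hy\rangle\leq\sqrt{2s}\,r ,
\]
so $e(\x^*)\leq(\sqrt{2s}+1)r$.

Let $Q=\ball(\mathbf0,\lambda)\subset\reals^S$ and define
\[
F(\x,\q)=\langle\c+\lambda\one_N,\x\rangle+\langle\q,\x_S-\hy_S\rangle,\qquad
\psi(\x)=\max_{\q\in Q}F(\x,\q)=\langle\c,\x\rangle+\lambda e(\x).
\]
Start with the region $Q$. At step $t$, let $\q_t$ be the centroid of the region, and obtain a minimizer $\v_t$ of $F(\cdot,\q_t)$ over $\mK$ by one LOO call. Then $F(\v_t,\q_t)\leq\psi(\x^*)$. If $(\v_t)_S=\hy_S$, stop with $\v=\v_t$, which has $\psi(\v)\leq\psi(\x^*)$. Otherwise remove from the region all $\q$ with $F(\v_t,\q)<F(\v_t,\q_t)$.

Put $\theta=r/(2(D+r))$. By Gr\"unbaum's inequality, after $O(s\log(1/\theta))$ steps the region has volume less than $\theta^s\vol(Q)$. At that point let $\v$ minimize $\psi$ over the convex hull of the $\v_t$. By the minimax theorem, $\psi(\v)$ is the maximum over $Q$ of the $(D+r)$-Lipschitz function $m(\q)=\min_tF(\v_t,\q)$. Let $\bar\q$ attain it. Some point $\q$ of $(1-\theta)\bar\q+\theta Q$ has been removed, and so $m(\q)\leq\psi(\x^*)$. Since $\Vert\q-\bar\q\Vert\leq2\theta\lambda$, we get $\psi(\v)\leq\psi(\x^*)+\lambda r$.

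In both cases the left side of \eqref{eq:local} is at most
\[
\psi(\v)-\psi(\x^*)+2\lambda e(\x^*)\leq(3+2\sqrt{2s})\lambda r\leq6\lambda\sqrt s\,r .
\]
For the last claim, convexity and $\Vert\nabla f(\v)-\nabla f(\x_0)\Vert\leq\beta D$ give
\[
f(\v)-f^*\leq\langle\nabla f(\x_0),\v-\x^*\rangle+\beta D\Vert\v-\x^*\Vert\leq6\beta D\sqrt s\,r_{J+1}\leq\epsilon .\qedhere
\]
\end{proof}

It therefore suffices to locate $\x^*$, and the points used to do so need not be feasible. Our second tool is a family of measures for the search. We say that a log-concave probability density $\nu$ on $\reals^m$ has \textit{cost $\Gamma$ on $\mB$ at scale $\sigma$} if
\begin{align}\label{eq:cost}
\nu(\b+A)\geq e^{-\Gamma}\gamma_\sigma(A)\qquad\textrm{for all $\b\in\mB$ and all Borel sets $A=-A$.}
\end{align}

\begin{lemma}[two priors]\label{lem:prior}
Let $\mB\subset\reals^m$ be nonempty, compact and convex, and let $\sigma>0$.
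\begin{enumerate}
\item The density proportional to $\exp(-\dist(\z,\mB)^2/(2\sigma^2))$ has cost $\gw(\mB)/\sigma$ on $\mB$ at scale $\sigma$.
\item If $\mB\subseteq\ball(\b_0,\rho)$, then $\mathcal N(\b_0,\sigma^2\I)$ has cost $\rho^2/(2\sigma^2)$ on $\mB$ at scale $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first density is log-concave because $\mB$ is convex. For $\b\in\mB$ we have $\dist(\z,\mB)\leq\Vert\z-\b\Vert$, and \eqref{eq:wills} bounds the normalizing constant. This gives \eqref{eq:cost}. For the second, put $\u=\b-\b_0$. Since $A=-A$,
\[
\gamma_\sigma(\u+A)=e^{-\Vert\u\Vert^2/(2\sigma^2)}\int_A\cosh\left(\langle\u,\z\rangle/\sigma^2\right)d\gamma_\sigma(\z)\geq e^{-\rho^2/(2\sigma^2)}\gamma_\sigma(A).\qedhere
\]
\end{proof}

The first density is known in universal coding as the normalized maximum likelihood distribution of a Gaussian location model; see Mourtada \cite{mourtada}. The idea that a mean width can pay for a sequence of deep cuts comes from the work of Bubeck, Klartag, Lee, Li and Sellke \cite{BKLLS} on chasing nested convex bodies, which also uses weighted centroids.

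\subsection{Where the square root comes from}
This subsection is informal and is not used in the proofs. We search for the optimal gradient $\p^*$. When $\x^*$ is known to within $r$, we will know $\p^*$ to within $\rho=\sqrt{\alpha\beta}\,r$. The mass of $\x^*$ outside the coordinates found so far is about $\sqrt s\,r$, so we can afford to penalize that mass with a slope $\lambda\approx\alpha r/\sqrt s$. Apart from $O(s)$ coordinates, a penalized LOO call then separates a wrong guess from $\p^*$ with margin $\lambda$.

If all we know is that $\p^*$ lies in a ball of radius $\rho$, we need about $(\rho/\lambda)^2\approx s\kappa$ such cuts. But $\p^*$ is the gradient at a sparse point. It therefore lies in a known convex set of Gaussian width $\widetilde O(\rho\sqrt s)$. The first cost in Lemma \ref{lem:prior} is \emph{linear} in $1/\sigma$, and with $\sigma\approx\lambda$ it leads to $\widetilde O(\rho\sqrt s/\lambda)=\widetilde O(s\sqrt\kappa)$ cuts.

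\section{Algorithm for Quadratic Objectives}\label{sec:quad}
In this section $f$ is quadratic with an unknown Hessian $\matH$, and $\Vert\z\Vert_{\matH}^2=\langle\z,\matH\z\rangle$. Once $\nabla f(\mathbf0)$ is known, a product $\matH\z=\nabla f(\z)-\nabla f(\mathbf0)$ costs one first-order call.

Algorithm \ref{alg:quad} keeps a finite list of sparse candidates and deletes a fraction of them in each step, in the spirit of the halving algorithm \cite{littlestone}. Since $\nabla f$ is affine, one product with $\matH$ tests all candidates at once. A Gaussian sketch first removes the candidates whose gradients are far from the current estimate.

\begin{algorithm}
\caption{Candidate elimination for quadratic objectives}\label{alg:quad}
\begin{algorithmic}
\STATE $\hy\gets\x_0$
\FOR{$j=1,\dots,J$}
\STATE $r\gets r_j$, ~$\rho\gets\rho_j$, ~$\lambda\gets\alpha r/(64\sqrt s)$, ~$\mX\gets\Net(\hy,r,1/(128\kappa\sqrt s))$
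\STATE $k\gets\lceil4\log(200J|\mX|)\rceil$; draw $\G\in\reals^{k\times n}$ with i.i.d.\ $\mathcal N(0,1/k)$ entries
\STATE compute $\G\matH$; delete from $\mX$ every $\x$ with $\Vert\G\matH(\x-\hy)\Vert>4\rho$
\FOR{$t=1,2,\dots$ as long as $\mX\neq\emptyset$}
\STATE $\y_t\gets$ average of $\mX$, ~$\v_t\gets\Local(\hy,r,\nabla f(\y_t),\lambda)$, ~$\w_t\gets\v_t-\y_t$
\STATE $\ell_t\gets f(\y_t)+\langle\nabla f(\y_t),\w_t\rangle+\lambda\Vert\w_t\Vert$
\STATE delete from $\mX$ every $\x$ with $\langle\x-\y_t,\matH\w_t\rangle\leq\frac\lambda2\Vert\w_t\Vert$
\ENDFOR
\STATE $\hy\gets$ a point $\y_t$ of this phase with the largest $\ell_t$
\ENDFOR
\RETURN $\Local(\hy,r_{J+1},\nabla f(\x_0),\beta D)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:quad}
Let $f$ be an $\alpha$-strongly convex and $\beta$-smooth quadratic whose minimizer over $\mK\subset\reals^n_+$ is $s$-sparse. With probability at least $0.99$, Algorithm \ref{alg:quad} returns $\x\in\mK$ with $f(\x)-f^*\leq\epsilon$ after
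\[
O\left(s^{3/2}\sqrt\kappa\,J\log(2n\kappa J)\right)\textrm{ first-order calls and }
O\left(s^{5/2}\sqrt\kappa\,J^2\log(2n\kappa)\right)\textrm{ LOO calls.}
\]
\end{theorem}
\begin{proof}
For a fixed $\z$, the Chernoff bounds for the chi-square distribution give $\frac12\Vert\z\Vert\leq\Vert\G\z\Vert\leq2\Vert\z\Vert$ with probability at least $1-2e^{-k/4}$. Hence, with probability at least $0.99$, this holds in every phase for all the vectors $\z=\matH(\x-\hy)$, $\x\in\mX$. We work on this event.

We show by induction that $\Vert\hy-\x^*\Vert_{\matH}^2\leq\alpha r_j^2$ after $j-1$ phases. This holds for $j=1$, because $\alpha r_1^2=\beta D^2$. Suppose it holds at the start of phase $j$. Then $\Vert\hy-\x^*\Vert\leq r$ and $\Vert\matH(\hy-\x^*)\Vert\leq\rho$. The net contains a point $\x^\circ$ with $\Vert\matH(\x^\circ-\x^*)\Vert\leq\lambda/2\leq\rho$. This point survives the sketch, and every surviving $\x$ has $\Vert\matH(\x-\hy)\Vert\leq8\rho$.

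\textit{Length of the phase.} If $\w_t=\mathbf0$, step $t$ empties $\mX$. Otherwise the numbers $\langle\x-\y_t,\matH\w_t\rangle/\Vert\w_t\Vert$, for $\x\in\mX$, have mean zero and are at least $-16\rho$. If a fraction $q$ of the candidates is deleted, then $(1-q)\lambda/2\leq16\rho q$. As $\rho/\lambda=64\sqrt{\kappa s}$, this gives $q\geq1/(2049\sqrt{\kappa s})$. By \eqref{eq:net}, the list is empty after $O(s^{3/2}\sqrt\kappa\log(2n\kappa))$ steps.

\textit{Accuracy.} By \eqref{eq:opt},
\[
\langle\x^*-\y_t,\matH\w_t\rangle=\langle\p^*-\nabla f(\y_t),\w_t\rangle\geq f^*-\ell_t+\lambda\Vert\w_t\Vert .
\]
So a step with $\ell_t<f^*$ does not delete $\x^\circ$. Since $\x^\circ$ is eventually deleted, the largest $\ell_t$ is at least $f^*$. On the other hand, \eqref{eq:local} and $\Vert\y_t-\x^*\Vert\leq2r$ give, for every $t$,
\[
\ell_t\leq f(\y_t)+\langle\nabla f(\y_t),\x^*-\y_t\rangle+8\lambda\sqrt s\,r
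=f^*-\frac12\Vert\y_t-\x^*\Vert_{\matH}^2+\frac{\alpha r^2}8 .
\]
The selected point thus has $\Vert\y_t-\x^*\Vert^2_{\matH}\leq\alpha r^2/4$, which completes the induction.

Lemma \ref{lem:local} now shows that the output is feasible and $\epsilon$-optimal. Each phase spends $k$ first-order calls on the sketch, and each step makes two first-order calls and $O(sJ)$ LOO calls. Summing gives the stated bounds.
\end{proof}

\section{Algorithm for General Objectives}\label{sec:general}
We now allow a general $f$, and we also bring the dependence on $s$ down to linear. The list of candidates is replaced by a log-concave measure on possible gradients. The measure is uniform on a set $S$ of $O(s)$ coordinates and is a prior from Lemma \ref{lem:prior} on the remaining set $N$. Each LOO call then makes progress on both groups of coordinates, so no inner loop is needed.

Given $\zeta>0$, a set $S\subseteq[n]$ and a nonempty compact convex $\mL\subset\reals^n$, define
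\[
V_S(\mL)=\frac{\vol\left(\Pi_S\mL+[-\zeta,\zeta]^S\right)}{(2\zeta)^{|S|}}\geq1 .
\]
We set $V_\emptyset=1$, and a factor of a product measure is omitted if its index set is empty. Algorithm \ref{alg:phase} carries out one phase.

\begin{algorithm}
\caption{Search for the optimal gradient}\label{alg:phase}
\begin{algorithmic}
\STATE input: $\hy$, $\mL$, a partition $[n]=S\cup N$, numbers $\delta,\lambda,\zeta>0$, a density $\nu_N$ on $\reals^N$
\STATE $\nu\gets\mathrm{Uniform}(\Pi_S\mL+[-\zeta,\zeta]^S)\otimes\nu_N$, ~$\mC_0\gets\reals^n$, ~$\mL_0\gets\mL$
\FOR{$t=1,2,\dots$}
\STATE $\p_t\gets$ mean of $\nu$ conditioned on $\mC_{t-1}$
\STATE $\y_t\gets$ a minimizer of $f(\y)-\langle\p_t,\y\rangle$ over $\reals^n$, up to an error $\delta$ in value
\STATE $\v_t\gets\LOO(\p_t+\lambda\one_N)$, ~$\w_t\gets\v_t-\y_t$
\STATE $\ell_t\gets f(\y_t)+\langle\p_t,\w_t\rangle+\lambda\langle\one_N,\v_t\rangle$, ~$\bar\ell_t\gets\max_{\tau\leq t}\ell_\tau$
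\STATE $m_t(\p):=\min_{\tau\leq t}\left\{f(\y_\tau)+\langle\p,\w_\tau\rangle-\lambda\Vert\y_\tau-\hy\Vert\right\}$
\IF{$\max_{\p\in\mL}m_t(\p)\leq\bar\ell_t+8\delta$}
\RETURN $(\y_\tau,\p_\tau,\mL_{t-1})$ for some $\tau\leq t$ with $\ell_\tau=\bar\ell_t$
\ENDIF
\STATE $\mC_t\gets\{\z\in\mC_{t-1}~|~\langle\z-\p_t,\w_t\rangle\geq0\}$, ~$\mL_t\gets\{\p\in\mL~|~m_t(\p)\geq\bar\ell_t-4\delta\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[one phase]\label{lem:phase}
Suppose $r>0$, $\Vert\hy-\x^*\Vert\leq r$, and $\mL$ is compact, convex and contains $\p^*$. Let $\mu\geq\max\{r,\langle\one_N,\x^*\rangle\}$, $\delta=\alpha r^2/256$ and $\lambda=\delta/\mu$. Suppose that $\nu_N$ has cost $\Gamma\geq0$ on $\Pi_N\mL$ at scale $\sigma=\lambda/4$, and that
\begin{align}\label{eq:zeta}
\zeta\sqrt{|S|}\,(1+D/r)\leq\lambda/2 .
\end{align}
Then Algorithm \ref{alg:phase} is well defined and returns $(\y',\p',\mL')$, where $\mL'$ is compact and convex and
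\[
\Vert\y'-\x^*\Vert\leq r/2,\qquad\Vert\p'-\p^*\Vert\leq\sqrt{\alpha\beta}\,r/2,\qquad\p^*\in\mL'\subseteq\mL .
\]
The number of LOO calls is at most
\begin{align}\label{eq:phasecount}
1+\frac52\left(\Gamma+|S|+\log\frac{V_S(\mL)}{V_S(\mL')}\right).
\end{align}
\end{lemma}
\begin{proof}
\textit{Accuracy.} Write $f_t(\y)=f(\y)-\langle\p_t,\y\rangle$ and $\Delta_t=f_t(\x^*)-\min f_t\geq0$. Comparing $\v_t$ with $\x^*$ in the LOO call gives
\begin{align}\label{eq:ellupper}
\ell_t=f_t(\y_t)+\langle\p_t+\lambda\one_N,\v_t\rangle\leq\min f_t+\delta+\langle\p_t,\x^*\rangle+\lambda\mu=f^*-\Delta_t+2\delta .
\end{align}
Next, use \eqref{eq:opt} and $\Vert\y_\tau-\hy\Vert\leq\Vert\y_\tau-\x^*\Vert+r$. Since $\lambda\leq\delta/r$, we obtain
\begin{align}\label{eq:mlower}
m_t(\p^*)\geq f^*+\min_{u\geq0}\left\{\frac\alpha2u^2-\lambda u\right\}-\lambda r=f^*-\frac{\lambda^2}{2\alpha}-\lambda r\geq f^*-2\delta .
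\end{align}
These two bounds give $m_t(\p^*)\geq\bar\ell_t-4\delta$, so $\p^*\in\mL_t$ for all $t$. Each $\mL_t$ is compact and convex, because $m_t$ is concave and continuous.

If the algorithm stops at step $t$, then \eqref{eq:mlower} gives $\bar\ell_t\geq f^*-10\delta$. By \eqref{eq:ellupper}, the returned index has $\Delta_\tau\leq12\delta$. The function $f_\tau$ is $\beta$-smooth and $\alpha$-strongly convex, and $\nabla f_\tau(\x^*)=\p^*-\p_\tau$. Therefore
\[
\Vert\p_\tau-\p^*\Vert\leq\sqrt{24\beta\delta}\leq\frac{\sqrt{\alpha\beta}\,r}2,\qquad
\Vert\y_\tau-\x^*\Vert\leq\sqrt{\frac{24\delta}\alpha}+\sqrt{\frac{2\delta}\alpha}\leq\frac r2 .
\]

\textit{A large set survives the cuts.} Suppose the algorithm reaches step $t$ and does not stop there. Choose $\bar\p\in\mL$ with $m_t(\bar\p)>\bar\ell_t+8\delta$, and let $\mG=\frac12(\bar\p+\mL_t)\subseteq\mL$. By concavity, $m_t\geq\bar\ell_t+2\delta$ on $\mG$. For $\tau\leq t$ put
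\[
a_\tau=\langle\one_N,\v_\tau\rangle+\Vert\y_\tau-\hy\Vert+2\mu .
\]
As $2\delta=2\lambda\mu$, the definitions of $m_t$ and $\ell_\tau$ give
\begin{align}\label{eq:margin}
\langle\p-\p_\tau,\w_\tau\rangle\geq\lambda a_\tau>0\qquad\forall\,\p\in\mG,~\tau\leq t .
\end{align}
In particular $\w_\tau\neq\mathbf0$. Since $\v_\tau$ and $\x^*$ are nonnegative, $\Vert(\v_\tau)_N\Vert\leq\langle\one_N,\v_\tau\rangle$ and $\Vert\hy_N\Vert\leq r+\mu\leq2\mu$. Hence
\begin{align}\label{eq:wnorm}
\Vert(\w_\tau)_N\Vert\leq a_\tau,\qquad\Vert\w_\tau\Vert\leq D+r+\Vert\y_\tau-\hy\Vert\leq(1+D/r)a_\tau .
\end{align}
Let
\[
A=\{\g\in\reals^N~|~|\langle\g,(\w_\tau)_N\rangle|\leq\lambda a_\tau/2~~\forall\tau\leq t\}.
\]
By \eqref{eq:wnorm} and $\sigma=\lambda/4$, each of these $t$ constraints allows at least two standard deviations under $\gamma_\sigma$. \v Sid\'ak's inequality gives $\gamma_\sigma(A)\geq0.95^t$.

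Take any $\z_S\in\Pi_S\mG+[-\zeta,\zeta]^S$, and choose $\p\in\mG$ with $\Vert\z_S-\p_S\Vert\leq\zeta\sqrt{|S|}$. For every $\z_N\in\p_N+A$, the bounds \eqref{eq:zeta}, \eqref{eq:margin} and \eqref{eq:wnorm} show that $\z=(\z_S,\z_N)$ satisfies
\[
\langle\z-\p_\tau,\w_\tau\rangle\geq\lambda a_\tau-\frac{\lambda a_\tau}2-\frac{\lambda a_\tau}2=0\qquad\forall\tau\leq t .
\]
By \eqref{eq:cost}, the section of $\mC_t$ above $\z_S$ therefore has $\nu_N$-measure at least $e^{-\Gamma}0.95^t$. Integrating over $\z_S$ and using $V_S(\mG)\geq2^{-|S|}V_S(\mL_t)$, we get
\begin{align}\label{eq:mass}
\nu(\mC_t)\geq2^{-|S|}\,\frac{V_S(\mL_t)}{V_S(\mL)}\,e^{-\Gamma}\,0.95^t .
\end{align}
This is positive, so $\p_{t+1}$ is well defined.

\textit{Counting.} The measure $\nu$ is log-concave, and so is its restriction to any convex set. Every cut passes through the current mean and has a nonzero normal. Gr\"unbaum's inequality thus gives $\nu(\mC_t)\leq(1-1/e)^t$. Since $\log(0.95/(1-1/e))>2/5$, comparison with \eqref{eq:mass} yields
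\begin{align}\label{eq:tbound}
t\leq\frac52\left(\Gamma+|S|+\log\frac{V_S(\mL)}{V_S(\mL_t)}\right).
\end{align}
As $V_S(\mL_t)\geq1$, the algorithm stops at some step $T$. If $T=1$, then \eqref{eq:phasecount} is immediate. Otherwise it is \eqref{eq:tbound} with $t=T-1$.
\end{proof}

\subsection{The algorithm and its guarantee}
Algorithm \ref{alg:main} chains the phases together. It only enlarges $S$ and only shrinks $\mL$, so that the volume ratios in \eqref{eq:phasecount} telescope. Option I is the accelerated method. Option II skips the search over sparse points; we include it to show that the number of LOO calls in Theorem \ref{thm:lb2} is of the right order.

\begin{algorithm}
\caption{Centroid method with a sparse-gradient prior}\label{alg:main}
\begin{algorithmic}
\STATE $\hy\gets\x_0$, ~$\hp\gets\nabla f(\x_0)$, ~$\mL\gets\ball(\hp,\rho_1)$, ~$S\gets\emptyset$, ~$\zeta\gets\alpha r_J^2/(10^4s\sqrt J\,r_1)$
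\FOR{$j=1,\dots,J$}
\STATE $\theta_j\gets r_j\sqrt{J/s}$, ~$S\gets S\cup\{i~|~\hy(i)>\theta_j\}$, ~$N\gets[n]\setminus S$
\STATE $\mu_j\gets\sqrt s\,r_j+\max\{\langle\one_I,\hy\rangle~|~I\subseteq N,~|I|\leq s\}$
\STATE $\delta_j\gets\alpha r_j^2/256$, ~$\lambda_j\gets\delta_j/\mu_j$, ~$\sigma_j\gets\lambda_j/4$, ~$\mL\gets\mL\cap\ball(\hp,\rho_j)$
\IF{Option I}
\STATE $\mB_j\gets\conv\{\nabla f(\x)~|~\x\in\Net(\hy,r_j,1/\sqrt{\kappa n}),~\Vert\nabla f(\x)-\hp\Vert\leq2\rho_j\}$
\STATE $\mL\gets\mL\cap\left(\mB_j+\ball(\mathbf0,\rho_j/\sqrt n)\right)$
\STATE $\nu_N\gets$ the density proportional to $\exp(-\dist(\cdot,\Pi_N\mL)^2/(2\sigma_j^2))$
\ELSE
\STATE $\nu_N\gets\mathcal N(\hp_N,\sigma_j^2\I)$ \COMMENT{Option II}
\ENDIF
\STATE $(\hy,\hp,\mL)\gets$ Algorithm \ref{alg:phase}$(\hy,\mL,S,N,\delta_j,\lambda_j,\zeta,\nu_N)$
\ENDFOR
\RETURN $\Local(\hy,r_{J+1},\nabla f(\x_0),\beta D)$
\end{algorithmic}
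\end{algorithm}

\begin{theorem}\label{thm:general}
Let $f$ be $\alpha$-strongly convex and $\beta$-smooth on $\reals^n$. Let $\mK\subset\reals^n_+$ be compact and convex with diameter at most $D$, and suppose that $\x^*$ is $s$-sparse. Algorithm \ref{alg:main} returns $\x\in\mK$ with $f(\x)-f^*\leq\epsilon$. With Option I it makes
\begin{align}\label{eq:main}
O\left(s\sqrt{\kappa\log(2n\kappa)}\;\log\frac{2\kappa s\beta D^2}{\epsilon}\right)
\end{align}
LOO calls and $(2n\kappa)^{O(s)}J^{O(1)}$ first-order calls. With Option II it makes $O(s\kappa J)$ LOO calls and $(s\kappa J)^{O(1)}$ first-order calls.
\end{theorem}

\begin{remark}
If $f$ is known to be quadratic, then $n+1$ first-order calls determine it. In that case \eqref{eq:main} is attained deterministically with $n+1$ first-order calls.
\end{remark}

\subsection{Proof of Theorem \ref{thm:general}}
Let $\hy_j,\hp_j$ be the values of $\hy,\hp$ after $j-1$ phases, and let $S_j,N_j$ be the partition used in phase $j$. We will maintain the invariant
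\begin{align}\label{eq:inv}
\Vert\hy_j-\x^*\Vert\leq r_j,\qquad\Vert\hp_j-\p^*\Vert\leq\rho_j,\qquad\p^*\in\mL .
\end{align}
We first bound the size of $S_j$ and the mass left outside it. We then apply Lemma \ref{lem:phase} to each phase and count the calls to the two oracles in turn.

\begin{lemma}[support and outside mass]\label{lem:support}
Let $j_0\leq J$, and suppose $\Vert\hy_j-\x^*\Vert\leq r_j$ for all $j\leq j_0$. Then $|S_j|\leq2s$ and $\mu_j\geq\max\{r_j,\langle\one_{N_j},\x^*\rangle\}$ for all $j\leq j_0$, and
\begin{align}\label{eq:musum}
\sum_{j\leq j_0}(\mu_j/r_j)^2\leq36sJ .
\end{align}
\end{lemma}
\begin{proof}
Phase $j$ adds to $S$ at most $r_j^2/\theta_j^2=s/J$ coordinates outside $\supp(\x^*)$, so $|S_j|\leq2s$. The lower bounds on $\mu_j$ follow by taking $I=\emptyset$, and by taking $I=N_j\cap\supp(\x^*)$ and applying Cauchy--Schwarz.

For the upper bound, let $i\in N_j$, so that $\hy_j(i)\leq\theta_j$. If $\x^*(i)>2\theta_j$, then $\hy_j(i)\leq|\hy_j(i)-\x^*(i)|$. Otherwise we use $\hy_j(i)\leq\x^*(i)+|\hy_j(i)-\x^*(i)|$. It follows that
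\[
\mu_j\leq2\sqrt s\,r_j+u_j,\qquad\textrm{where}\quad u_j=\sum_{i:\,\x^*(i)\leq2\theta_j}\x^*(i).
\]
The thresholds halve from phase to phase. So each nonzero entry of $\x^*$ contributes at most $2+1+\frac12+\dots=4$ to $\sum_ju_j/\theta_j$, and hence $\sum_ju_j/r_j\leq4\sqrt{sJ}$. By the triangle inequality, the Euclidean norm of $(\mu_j/r_j)_{j\leq j_0}$ is at most $2\sqrt{sJ}+4\sqrt{sJ}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\textit{Correctness.} The invariant \eqref{eq:inv} holds for $j=1$, since $r_1\geq D$ and $\rho_1=\beta D$. Suppose it holds at the start of phases $1,\dots,j$. The net contains a point $\x^\circ$ with
\[
\Vert\nabla f(\x^\circ)-\p^*\Vert\leq\beta r_j/\sqrt{\kappa n}=\rho_j/\sqrt n .
\]
Then $\nabla f(\x^\circ)\in\mB_j$, so both intersections in phase $j$ keep $\p^*$ in $\mL$. Lemma \ref{lem:support} gives $\mu_j\leq6\sqrt{sJ}\,r_j$. Since $1+D/r_j\leq2r_1/r_j$,
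\[
\zeta\sqrt{|S_j|}\,(1+D/r_j)\leq\frac{2\sqrt2\,\alpha r_j}{10^4\sqrt{sJ}}\leq\frac{\alpha r_j}{3072\sqrt{sJ}}\leq\frac{\lambda_j}2 ,
\]
which is \eqref{eq:zeta}. Lemma \ref{lem:phase} therefore applies, with the cost $\Gamma_j$ given by Lemma \ref{lem:prior}, and yields \eqref{eq:inv} for $j+1$. After the last phase, Lemma \ref{lem:local} produces a feasible $\epsilon$-optimal point with $O(sJ)$ LOO calls.

\textit{LOO calls.} We sum \eqref{eq:phasecount} over the phases. The terms $1$ and $|S_j|$ contribute $O(sJ)$.

Consider the quantity $\log V_S(\mL)$. It starts at zero and is never negative. Shrinking $\mL$ does not increase it. Since $\mL$ lies in a ball of radius $\rho_1$, adding a coordinate to $S$ increases it by at most
\[
\log(1+\rho_1/\zeta)=\log\left(1+10^4s\sqrt{\kappa J}\,4^{J-1}\right)=O(J),
\]
where we used $2^J\geq\sqrt{\kappa s}$. At most $2s$ coordinates are ever added. Hence $\log V_S(\mL)$ is always $O(sJ)$, and the logarithmic terms in \eqref{eq:phasecount} add up to $O(sJ)$.

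It remains to add up the costs. Note that $\rho_j/\sigma_j=1024\sqrt\kappa\,\mu_j/r_j$. Under Option I, \eqref{eq:net} gives
\[
\gw(\Pi_{N_j}\mL)\leq\gw(\mB_j)+\rho_j\leq2\rho_j\sqrt{2s\log(3n\sqrt{\kappa n})}+\rho_j=O\left(\rho_j\sqrt{s\log(2n\kappa)}\right).
\]
By \eqref{eq:musum} and Cauchy--Schwarz, $\sum_j\mu_j/r_j\leq6\sqrt s\,J$. Therefore
\[
\sum_{j=1}^J\Gamma_j=O\left(\sqrt{\kappa s\log(2n\kappa)}\right)\sum_{j=1}^J\frac{\mu_j}{r_j}=O\left(s\sqrt{\kappa\log(2n\kappa)}\,J\right),
\]
which proves \eqref{eq:main}. Under Option II, \eqref{eq:musum} gives $\sum_j\Gamma_j=\sum_j\rho_j^2/(2\sigma_j^2)=O(s\kappa J)$.

\textit{First-order calls.} By \eqref{eq:net}, forming $\mB_j$ takes $(2n\kappa)^{O(s)}$ calls. To compute $\y_t$ in phase $j$, run gradient descent on $f-\langle\p_t,\cdot\rangle$ from $\hy_j$ until the squared norm of the gradient is at most $2\alpha\delta_j=\rho_j^2/(128\kappa)$. As $\Vert\nabla f(\hy_j)-\hp_j\Vert\leq2\sqrt\kappa\rho_j$, this takes $O(\kappa\log(2\kappa R))$ calls, where $R=1+\Vert\p_t-\hp_j\Vert/\rho_j$. A crude bound on $R$ suffices. We have
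\[
\Vert\p_t-\hp_j\Vert\leq\frac1{\nu(\mC_{t-1})}\max_{\Vert\e\Vert=1}\E_{\z\sim\nu}|\langle\e,\z-\hp_j\rangle| ,
\]
and $\log(1/\nu(\mC_{t-1}))=O(\Gamma_j+sJ)$ by \eqref{eq:mass} and \eqref{eq:tbound}. Under Option II the expectation is $O(\rho_j)$, so $\log R=O(s\kappa J)$. Under Option I we have $\dist(\z,\Pi_N\mL)^2\geq\frac12\Vert\z-(\hp_j)_N\Vert^2-\rho_j^2$ for $\z\in\reals^N$, and the left side of \eqref{eq:wills} is at least one. So $\nu_N$ is at most $2^{n/2}e^{\rho_j^2/(2\sigma_j^2)}$ times $\mathcal N((\hp_j)_N,2\sigma_j^2\I)$, which gives $\log R=O(n+s\kappa J+\Gamma_j)$. Multiplying by the number of steps proves the stated bounds.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Both lower bounds use a resisting oracle. The hard set is a simplex of the form \eqref{eq:poly}, and the minimizer is one of its vertices. We say that a method \textit{fails at level $\epsilon$} if its output is infeasible or has error at least $\epsilon$. By adding dummy calls, we may assume that a method uses its whole budget of LOO calls.

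In both constructions $\x$ contains two blocks $\x^+,\x^-\in\reals^m$, and we write
\[
\a=\x^++\x^-,\qquad\b=\x^+-\x^- .
\]
A query $\c$ has corresponding blocks $\c^+,\c^-$. The objective is much steeper in $\b$ than in $\a$. The minimizer has $\x^+=\x^-=\one_U$, for a set $U$ that is chosen after the method has finished.

\subsection{The square root is necessary}

\begin{theorem}\label{thm:lb1}
There is a universal constant $C$ with the following property. Let $\kappa\geq C$, and let $s\geq C\log\kappa$ be an integer. There are $n=O(s\sqrt\kappa)$ and an $\alpha$-strongly convex, $\kappa\alpha$-smooth quadratic $f$ on $\reals^n$ such that every deterministic method that knows $f$ and makes at most $s\sqrt\kappa/C$ LOO calls fails at level $\alpha D^2/(4s)$ on some polytope \eqref{eq:poly} with diameter at most $D=s$ and an $s$-sparse minimizer.
\end{theorem}
\begin{proof}
Put $k=\lfloor(s-1)/2\rfloor$, $L=\sqrt\kappa/3$, $T=\lfloor Lk/288\rfloor$, $m=16T$ and $n=3m$. For $C$ large enough,
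\begin{align}\label{eq:lbparams}
L\geq1,\qquad T\geq s\sqrt\kappa/C,\qquad m-T\geq k\geq2,\qquad2Te^{-k/128}<1 .
\end{align}
Write $\x=(\x^+,\x^-,\z)$ with $\z\in\reals^m$, and define
\[
f(\x)=\tfrac12\Vert\a\Vert^2+\tfrac12\Vert\a+L\b\Vert^2+\tfrac12\Vert\z\Vert^2 .
\]
In each pair of variables $(\a(i),\b(i))$ the Hessian has trace $2+L^2$ and determinant $L^2$, so its eigenvalues lie in $[1/3,3L^2]$. Passing to $(\x^+,\x^-)$ doubles them. Thus we may take $\alpha=2/3$ and $\beta=6L^2=\kappa\alpha$. We call the coordinates of $\z$ \textit{labels}.

\textit{The oracle.} On the $t$th query $\c_t$, where $t\leq T$, let $i_t$ and $i'_t$ index smallest entries of $\c_t^+$ and $\c_t^-$, respectively. Let $A_t$ index $m/4$ smallest entries of $\c_t^+$. Let $l_t$ be a cheapest label outside $\{l_1,\dots,l_{t-1}\}$. Define
\[
\v_t=\left(\frac k2\e_{i_t}+\frac{2k}m\one_{A_t},~k\e_{i'_t},~\e_{l_t}\right),
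\]
and answer with a cheapest point among $\v_1,\dots,\v_t$. Each of the four choices minimizes its part of the cost, so $\langle\c_t,\v_{t'}\rangle\geq\langle\c_t,\v_t\rangle$ for all $t'>t$.

\textit{The hidden vertex.} After the method ends, draw $U$ uniformly among the $k$-subsets of $W=[m]\setminus\{i'_1,\dots,i'_T\}$. For each $t$ we have $|A_t\cap W|/|W|\in[3/16,4/15]$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, $|U\cap A_t|/k$ differs from this ratio by more than $1/16$ with probability at most $2e^{-k/128}$. By \eqref{eq:lbparams}, we can fix $U\subseteq W$ with
\begin{align}\label{eq:typical}
k/8\leq|U\cap A_t|\leq k/2\qquad\forall t\leq T .
\end{align}
Choose a label $l^*\notin\{l_1,\dots,l_T\}$. If the output of the method is nonzero on some label outside $\{l_1,\dots,l_T\}$, fix one such label and choose $l^*$ different from it. Let
\[
\u=(\one_U,\one_U,\e_{l^*}),\qquad\mK=\conv\{\u,\v_1,\dots,\v_T\}.
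\]
The labels are barycentric coordinates on $\mK$. Hence $\mK$ is the intersection of its affine hull with $\reals^n_+$, and has the form \eqref{eq:poly}. Its vertices are nonnegative with squared norm at most $2k^2+1$, so its squared diameter is at most $4k^2+2\leq s^2$.

\textit{The answers are valid.} It remains to compare $\v_t$ with $\u$. By \eqref{eq:typical}, at least half of $U$ lies outside $A_t$. Therefore
\[
\langle\c_t^+,\one_U\rangle\geq\frac k2\,\c^+_t(i_t)+\frac k2\max_{i\in A_t}\c^+_t(i)\geq\langle\c_t^+,\v_t^+\rangle .
\]
On the other two blocks, $\v_t$ costs no more than $\u$ by the choice of $i'_t$ and $l_t$. So every answer minimizes its query over $\mK$.

\textit{The minimizer is $\u$.} We have $\nabla f(\u)=((4+2L)\one_U,(4-2L)\one_U,\e_{l^*})$. Using $i'_t\notin U$, \eqref{eq:typical} and $m\leq Lk/18$,
\[
\langle\nabla f(\u),\v_t\rangle\geq2L\cdot\frac{2k}m\cdot\frac k8\geq9k\geq8k+1=\langle\nabla f(\u),\u\rangle .
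\]
Hence $\u$ is optimal. It has $2k+1\leq s$ nonzero entries.

Finally, by the choice of $l^*$, a feasible output $\x$ lies in $\conv\{\v_1,\dots,\v_T\}$. It then vanishes on the label $l^*$ and has $\x^-_U=\mathbf0$. So $\Vert\x-\u\Vert^2\geq k+1\geq s/2$, and its error is at least $\alpha s/4=\alpha D^2/(4s)$.
\end{proof}

\subsection{Acceleration requires many gradients}
For a general objective, the gradient at a sparse point can be changed without changing the function away from that point. This lets the oracle hide $\p^*$ from any method that does not visit the neighborhood of $\x^*$.

\begin{theorem}\label{thm:lb2}
Let $\kappa\geq3$, and let $s$ and $n\geq\kappa s$ be posit even integers. Consider a deterministic method that makes at most $2^{-15}\kappa s$ LOO calls and at most $Q$ first-order calls, where
\[
Q+1<(n/8s)^{s/4}.
\]
It fails at level $\alpha D^2/(16s)$ on some instance of Problem \eqref{eq:prob} with $\alpha=1$, $\beta=\kappa$, a polytope \eqref{eq:poly} of diameter at most $D=\sqrt2\,s$, and an $s$-sparse minimizer.
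\end{theorem}
\begin{proof}
Put $k=s/2$, $m=n/2$, $L=\sqrt{\kappa/3}$ and $T=\lfloor2^{-15}\kappa s\rfloor\leq m/2$. Write $\x=(\x^+,\x^-)$, and let $\e_i^+,\e_i^-$ be the coordinate vectors of the two blocks. Define $\M\x=(\a,L\b)$, so that $2\Vert\x\Vert^2\leq\Vert\M\x\Vert^2\leq2L^2\Vert\x\Vert^2$.

\textit{The oracles.} Answer first-order calls according to $f_0(\x)=\frac12\Vert\M\x\Vert^2$. On the $t$th LOO query, choose an index $i_t\notin\{i_1,\dots,i_{t-1}\}$ and a sign $\omega_t$ that minimize the cost of $\v_t=s\,\e_{i_t}^{\omega_t}$. Answer with a cheapest point among $\v_1,\dots,\v_t$.

\textit{The hidden vertex.} Let $W=[m]\setminus\{i_1,\dots,i_T\}$, so $|W|\geq m/2\geq k$. For a $k$-subset $U\subseteq W$, put $\u_U=(\one_U,\one_U)$. Say that a point $\x$ \textit{sees} $U$ if $\Vert\M(\x-\u_U)\Vert<\sqrt k$. If $\x$ sees both $U$ and $U'$, then
\[
4|U\triangle U'|=\Vert\M(\u_U-\u_{U'})\Vert^2<4k ,
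\]
so $|U\cap U'|>k/2$. For a fixed $U'$ and a uniformly random $U$, a union bound over the subsets of $U'$ shows that this has probability at most $2^k(2k/m)^{k/2}=(8s/n)^{s/4}$. Hence some $U$ is seen neither by the $Q$ query points nor by the output. Fix this $U$, and let
\[
\u=\u_U,\qquad\mK=\conv\{\u,\v_1,\dots,\v_T\}.
\]
The vertices are nonnegative and have disjoint supports, so $\mK$ has the form \eqref{eq:poly}. Its diameter is at most $\sqrt2\,s$. At query $t$, all later $\v_{t'}$ were available as choices, and $\u$ is an average of available choices. So all LOO answers are valid.

\textit{The objective.} Let $\q=(\mathbf0,\frac2L\sum_t\omega_t\e_{i_t})\in\reals^{2m}$, and define
\[
h(\z)=\max\{0,1-\Vert\z\Vert^2/k\}^3,\qquad\chi(\z)=\langle\q,\z\rangle h(\z),\qquad f(\x)=f_0(\x)+\chi(\M(\x-\u)).
\]
The function $\chi$ is twice continuously differentiable. It vanishes, together with its gradient, when $\Vert\z\Vert\geq\sqrt k$. So all first-order answers are valid for $f$.

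For $\tau=\Vert\z\Vert^2/k\leq1$ we have
\[
\nabla h(\z)=-\frac{6(1-\tau)^2}k\,\z,\qquad\nabla^2h(\z)=\frac{24(1-\tau)}{k^2}\,\z\z^\top-\frac{6(1-\tau)^2}k\,\I .
\]
Thus $\Vert\nabla h\Vert\leq6/\sqrt k$. The matrix $\nabla^2h$ is a difference of two positive semidefinite matrices of operator norm at most $6/k$, so its norm is at most $6/k$. Consequently the operator norm of $\nabla^2\chi$ is at most
\[
\frac{18\Vert\q\Vert}{\sqrt k}=\frac{36\sqrt T}{L\sqrt k}=36\sqrt{\frac{6T}{\kappa s}}\leq\frac12 .
\]
Therefore $\frac12\M^\top\M\preceq\nabla^2f\preceq\frac32\M^\top\M$, and $f$ is $1$-strongly convex and $\kappa$-smooth on $\reals^n$.

Since $\nabla f(\u)=\M^\top(\M\u+\q)$, we have $\langle\nabla f(\u),\v_t\rangle=2s=\langle\nabla f(\u),\u\rangle$ for every $t$. Hence the $s$-sparse point $\u$ is optimal. A feasible output $\x$ does not see $U$, so its error is at least
\[
\tfrac14\Vert\M(\x-\u)\Vert^2\geq s/8=\alpha D^2/(16s).\qedhere
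\]
\end{proof}

For $n\geq\max\{\kappa s,64s^2\}$, the bound $(n/8s)^{s/4}$ of Theorem \ref{thm:lb2} and the factor $(2n\kappa)^{O(s)}$ of Theorem \ref{thm:general} are both $n^{\Theta(s)}$.

\begin{remark}[quadratic growth is not enough]\label{rem:qg}
Use the LOO and the choice of $U$ from the last proof, with $L=1$, $Q=0$, any budget $T$, and an even $n>\max\{8s,4T\}$. Take the known $2$-smooth objective $f(\x)=\frac12\Vert\b\Vert^2$. A point $\x=\u+\sum_t\theta_t(\v_t-\u)$ of $\mK$ satisfies
\[
\Vert\x-\u\Vert^2=s\Big(\sum_t\theta_t\Big)^2+s^2\sum_t\theta_t^2\leq(1+T/s)\cdot2f(\x).
\]
So $f$ has quadratic growth on $\mK$ with $\alpha=1/(1+T/s)$, and $\beta/\alpha=2+2T/s$. A feasible output has $\Vert\x-\u\Vert^2\geq s/4$, and hence error at least $\alpha D^2/(16s)$. Under the assumption of \cite{G26}, therefore, deterministic methods cannot improve on a linear dependence on $\kappa$, however many gradients they evaluate.
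\end{remark}

\end{document}
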